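# The implicit midpoint rule and Haraux's problem for smooth monotone systems with smooth quasi-periodic forcing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be a $C^\infty$ monotone operator on $\mathbb R^N$ and let $F$ be a $C^\infty$ function on a torus. It is proved that every bounded solution of $u'+Au=F(\omega t)$ approaches a quasi-periodic solution. The same holds for the implicit midpoint rule with any stepsize. The dimension $N$ and the frequency vector $\omega$ are arbitrary. For such data this gives a positive answer to a question raised by Haraux in 1977. The results follow from a theorem on quasi-periodic compositions of smooth nonexpansive mappings. It also applies, for smooth data, to Browder's semilinear equation with a compact semigroup and to monotone reaction-diffusion systems.

**MSC:** 47H09; 47H05; 34C27; 34G20; 37C55; 65J15

**Keywords:** implicit midpoint rule; nonexpansive mapping; monotone operator; quasi-periodic solution; nonlinear evolution equation

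## 1 Introduction

For the differential equation

$$u'+Au=f(t),\qquad t\ge0, \tag{1.1}$$

with a continuous monotone operator $A$, the implicit midpoint rule (IMR) with stepsize $h>0$ reads

$$x_{n+1}=x_n-hA\Big(\frac{x_n+x_{n+1}}2\Big)+hf\big((n+\tfrac12)h\big),\qquad n\ge0. \tag{1.2}$$

The solution maps of (1.1) and the steps of (1.2) are nonexpansive. Alghamdi, Alghamdi, Shahzad and Xu [1] turned IMR into a fixed point algorithm. They applied it to the periodic solutions in Browder's theorem [2], which are the fixed points of a nonexpansive period map.

When $f$ contains two incommensurable frequencies there is no period map, and it is not clear what the solutions tend to. Haraux [3, Problem 1.1] posed the following question in 1977.

**Problem** Let $A$ be maximal monotone in a Hilbert space and let $f$ be almost periodic. Is every solution of (1.1) with relatively compact range asymptotically almost periodic?

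We consider quasi-periodic forcing,

$$f(t)=F(\omega t),\qquad \omega\in\mathbb R^d, \tag{1.3}$$

where $F$ is defined on the torus $\mathbb T^d$. We prove that the answer is positive in every finite dimension when $A$ and $F$ are $C^\infty$. More precisely, every bounded solution in $\mathbb R^N$ satisfies

$$u(t)=c(\omega t)+\sum_{j=1}^k z_je^{i\lambda_jt}q_j(\omega t)+o(1),\qquad t\to\infty. \tag{1.4}$$

Here $k\le N$, the $\lambda_j$ are real, $c$ and the $q_j$ are continuous, and only the constants $z_j$ depend on the solution. No smallness, strict monotonicity or Diophantine condition is needed. The same description holds for (1.2), and for some infinite-dimensional equations with a compact linear semigroup. We make no claim for general almost periodic forcing, for nonsmooth operators, or for infinite-dimensional equations without such compactness.

Both (1.1) and (1.2) lead to an iteration

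$$x_{n+1}=T_{n\alpha}x_n,\qquad n\ge0, \tag{1.5}$$

of nonexpansive mappings $T_\theta$ indexed by a point of a torus. Section 2 treats (1.5), and Section 3 returns to the equations.

The answer to Haraux's question is known to be positive for autonomous equations [4], for periodic $f$ [5], for $N\le2$ [6], and for linear operators and subdifferentials (see [3]). A proof for all $N$ was proposed in [7]. Haraux [3] points out an error in it, and lists both $\mathbb R^3$ and $C^1$ operators as unresolved cases. The existence of at least one almost periodic solution is a different and classical matter [8, 9].

## 2 Convergence analysis

Let $H$ be a real Hilbert space with norm $\|\cdot\|$, and let $X$ be a Banach space continuously and densely embedded in $H$. The main case is $X=H=\mathbb R^N$. Isometry, orthogonality and nonexpansiveness always refer to $H$. On compact subsets of $X$ the two topologies agree.

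Let $\Omega$ be a closed subgroup of a torus, let $d=\dim\Omega$, and let $\alpha\in\Omega$ have dense multiples. Given mappings $T_\theta:X\to X$ for $\theta\in\Omega$, we impose three conditions.

(C1) The map $(\theta,x)\mapsto T_\theta x$ is $C^\infty$ from $\Omega\times X$ to $X$.

(C2) For $p=(\theta,x)$, the derivative $DT_\theta(x)$ extends to a bounded operator $L(p):H\to X$. This operator is norm continuous in $p$, and is compact as an operator on $H$.

(C3) There is a $C^2$ function $a$ on $\Omega\times\Omega\times X$, with $a(\theta,\theta,\cdot)=0$, such that

$$\|T_\theta x-T_{\theta'}x'\|^2\le\|x-x'\|^2+a(\theta,\theta',x)+a(\theta',\theta,x'). \tag{2.1}$$

Condition (C3) expresses that the forcing is additive. It implies

$$D_\theta(x,x'):=\|x-x'\|^2-\|T_\theta x-T_\theta x'\|^2\ge0 .$$

Expanding squares then gives, for convex combinations, the familiar inequality

$$\Big\|T_\theta\Big(\sum_it_ix_i\Big)-\sum_it_iT_\theta x_i\Big\|^2\le\sum_{i<j}t_it_jD_\theta(x_i,x_j). \tag{2.2}$$

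Put

$$\Phi(\theta,x)=(\theta+\alpha,T_\theta x),\qquad T^n_\theta=T_{\theta+(n-1)\alpha}\cdots T_\theta,\qquad L_n(p)=L(\Phi^{n-1}p)\cdots L(p).$$

Each $L_n(p)$ has norm at most one on $H$. A set $M\subset\Omega\times X$ is called *invariant* if $\Phi(M)=M$.

The plan is as follows. The limit points of (1.5) lie in a family of convex sets that move rigidly, and we must control their rotation. The family is only continuous in $\theta$, so we enclose it in smooth manifolds of least possible dimension, on which identities can be differentiated. This produces a bundle in which the linearized iteration preserves parallel transport.

### 2.1 Properties of compact invariant sets

The first lemma follows the ideas of [4, 5, 9]. It uses the Freudenthal–Hurewicz theorem [10]: a self-map of a compact metric space that does not decrease distances is a surjective isometry.

**Lemma 2.1** *Let $M$ be a nonempty compact invariant set with fibres $M_\theta$. Let $K_\theta$ be the closed convex hull of $M_\theta$ in $X$, and let $P_\theta=\operatorname{span}(K_\theta-K_\theta)$.*

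(i) *$T_\theta$ is an affine isometry of $K_\theta$ onto $K_{\theta+\alpha}$. Its linear part $U_\theta$ is the restriction of $L(\theta,x)$ to $P_\theta$, for every $x\in K_\theta$.*

(ii) *The sets $K_\theta$ are mutually isometric and have finite dimension $k$.*

(iii) *The set $M_\theta$ (in the Hausdorff metric), the space $P_\theta$ and the centroid $c(\theta)$ of $K_\theta$ are continuous in $\theta$.*

*Proof* All fibres are nonempty, since the multiples of $\alpha$ are dense. Fix $\theta$. The backward orbits $(x_{-i})_{i\ge0}$ with $x_{-i}\in M_{\theta-i\alpha}$ form a compact space for the metric $\sum_i2^{-i}\|x_{-i}-x'_{-i}\|$. Choose $n_j\to\infty$ with $n_j\alpha\to0$. Limits along a fixed free ultrafilter define a self-map $(x_{-i})\mapsto(\lim_jx_{-i-n_j})$ of this space.

For two backward orbits, $\|x_{-i}-x'_{-i}\|$ is nondecreasing in $i$, and the self-map replaces each of these numbers by their limit. It therefore does not decrease distances, so it is an isometry. Hence $\|x_{-i}-x'_{-i}\|$ is constant. Thus every $T_\theta$ maps $M_\theta$ isometrically onto $M_{\theta+\alpha}$. Now (2.2) and differentiation along segments give (i). The compact operator $L(\theta,x)$ is isometric on $P_\theta$, so $\dim P_\theta<\infty$.

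A limit of maps $T_\theta^n$ with $\theta+n\alpha\to\theta'$ embeds $M_\theta$ isometrically in $M_{\theta'}$. There is also an embedding in the other direction, so both are onto. If $\theta_j\to\theta$, any sequence of isometries $M_\theta\to M_{\theta_j}$ has a subsequence converging uniformly to an isometry of $M_\theta$ into, hence onto, itself. These isometries extend affinely to the convex hulls. This proves (ii) and (iii). □

The next lemma is related to the alternative for linear contraction processes in [11]. Minimal sets are understood to be compact.

**Lemma 2.2** *For $p$ in a minimal set $M'$, let*

$$E^0(p)=\{v\in H:\|L_n(p)v\|=\|v\|\text{ for all }n\}.$$

*These are subspaces of constant finite dimension. The operator $L(p)$ maps $E^0(p)$ onto $E^0(\Phi p)$, and $E^0(p)^\perp$ into $E^0(\Phi p)^\perp$. There are $C>0$ and $\kappa\in(0,1)$ such that*

$$\|L_n(p)v\|\le C\kappa^n\|v\|,\qquad p\in M',\ v\perp E^0(p). \tag{2.3}$$

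*Proof* Let $m$ be the least multiplicity of the singular value $1$ among the operators $L_n(p)$, $n\ge1$, $p\in M'$. For some $n$, the $(m+1)$st singular value of $L_n$ is at most some $\kappa_0<1$ on a nonempty open subset of $M'$. Every orbit enters this subset within a bounded time. Multiplication by contractions does not increase singular values. Hence, for some $n_0$, the same bound holds for $L_{n_0}$ on all of $M'$.

The decreasing spaces $\ker(I-L_n^*L_n)$ thus have dimension $m$ for $n\ge n_0$, and then equal $E^0$. Clearly $L(p)$ maps $E^0(p)$ isometrically into, hence onto, $E^0(\Phi p)$. Since $L^*L=I$ on $E^0$, orthogonal complements are mapped into orthogonal complements. On them $L_{n_0}$ has norm at most $\kappa_0$, which gives (2.3). □

Until the end of Lemma 2.9 we fix $M$ as in Lemma 2.1, with $k\ge1$. Choose $\rho>0$ so that each $K_\theta$ contains the closed ball of radius $\rho$ about $c(\theta)$ in $c(\theta)+P_\theta$. The graph $\Gamma$ of $c$ is a minimal set. For $p=(\theta,x)$ write $p^c=(\theta,c(\theta))$. Let $m$ be the dimension of $E^0$ on $\Gamma$, and put

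$$\ell=6m+12,\qquad r=3+(d+m+1)\ell .$$

For $0<\delta\le\rho/64$, to be fixed in Lemma 2.4, define

$$\mathcal K=\{(\theta,c(\theta)+v):\theta\in\Omega,\ v\in P_\theta,\ \|v\|<\delta\}.$$

The map $\Phi$ is a distal homeomorphism of the compact set $\overline{\mathcal K}$: distinct orbits stay a positive distance apart. By Ellis's theorem [12], every orbit closure of a compact distal system is minimal. So $\mathcal K$ is a union of minimal sets, and all its points are recurrent.

The following estimate resembles those used for transport rays in [13].

**Lemma 2.3** *For $p\in\mathcal K$ and $n\ge1$, we have $\|L_n(p)-L_n(p^c)\|_{H\to H}\le1/4$.*

*Proof* Write $p=(\theta,c+te)$, with $c=c(\theta)$, $e\in P_\theta$, $\|e\|=1$ and $0\le t<\delta$. Put $T=T^n_\theta$. There is a unit vector $e'$ with $T(c+\tau e)=Tc+\tau e'$ for $|\tau|\le\rho$.

Let $v\in X$ be a unit vector orthogonal to $e$, and set $z_\tau=T(c+\tau e+\varepsilon v)-Tc$. Then $\|z_\tau\mp\rho e'\|^2\le(\rho\mp\tau)^2+\varepsilon^2$. Hence $|\langle z_\tau,e'\rangle-\tau|\le\varepsilon^2/\rho$ for $|\tau|\le\rho/2$. Since $\|z_t-z_0\|\le t$,

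$$\|z_t-z_0-te'\|^2\le2t^2-2t\langle z_t-z_0,e'\rangle\le4t\varepsilon^2/\rho .$$

Dividing by $\varepsilon^2$ and letting $\varepsilon\to0$ gives $\|(L_n(p)-L_n(p^c))v\|\le1/4$. Both operators send $e$ to $e'$, and $X$ is dense in $H$. □

A *$C^j$ carrier at* $p\in\mathcal K$ is a finite-dimensional $C^j$ submanifold of $\Omega\times X$ that contains a neighbourhood of $p$ in $\mathcal K$. A tangent vector is *vertical* if its $\theta$-component is zero. We obtain carriers from the Lyapunov–Perron construction of centre manifolds [14]; compare [15] for general compact invariant sets.

**Lemma 2.4** *If $\delta$ is small enough, every $p\in\mathcal K$ has a $C^r$ carrier of dimension $d+m$ whose vertical tangent vectors $v$ at $p$ satisfy*

$$\|L_n(p)v\|\ge\tfrac12\|v\|,\qquad n\ge1. \tag{2.4}$$

*Proof* Use coordinates $z=(\sigma,x)\in\mathbb R^d\times X$ centred at $p_n=\Phi^np^c$, $n\in\mathbb Z$. The iteration becomes

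$$z_{n+1}=\Lambda_nz_n+G_n(z_n),\qquad \Lambda_n(\sigma,x)=(\sigma,L(p_n)x+b_n\sigma),$$

with $G_n(0)=0$ and $DG_n(0)=0$. Since $\Gamma$ is compact, the derivatives of $G_n$ up to order $r+1$ are bounded on a fixed neighbourhood of $0$. All constants below are independent of $n$ and $p$.

Let $\Pi_n^0$ be the orthogonal projection onto $E^0(p_n)$. By (C2) and Lemma 2.2, these projections are uniformly bounded from $H$ to $X$, and (2.3) also holds in the norm of $X$. Thus the recursion $\eta_{n+1}=L(p_n)\eta_n+(I-\Pi^0_{n+1})b_n$ has a bounded solution $\eta_n:\mathbb R^d\to X\cap E^0(p_n)^\perp$.

The projections $Q_n(\sigma,x)=(\sigma,\eta_n\sigma+\Pi_n^0x)$ are uniformly bounded and satisfy $Q_{n+1}\Lambda_n=\Lambda_nQ_n$. On their ranges, in the Euclidean coordinates $(\sigma,v)=(\sigma,\Pi^0_nx)$, the operator $\Lambda_n$ acts by

$$(\sigma,v)\mapsto(\sigma,L(p_n)v+\Pi^0_{n+1}b_n\sigma).$$

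So the transition operators $\Lambda_{n,j}$ from time $j$ to time $n$ are defined on these ranges also for $n\le j$, with norm $O(1+j-n)$. On the kernels they have norm $O(\kappa^{n-j})$ for $n\ge j$.

Let $\chi$ be a smooth cutoff, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. On the strip $\|(I-Q_n)z\|_X\le\varepsilon$, put

$$\hat G_n(z)=G_n\big(\chi(|Q_nz|/\varepsilon)Q_nz+(I-Q_n)z\big),$$

where $|\cdot|$ is the Euclidean norm in the coordinates above. Then $\hat G_n=O(\varepsilon^2)$ and $D\hat G_n=O(\varepsilon)$. For $\xi\in\operatorname{ran}Q_0$, consider the equations, for $n\le0$,

$$z_n=\Lambda_{n,0}\xi-\sum_{j=n}^{-1}\Lambda_{n,j+1}Q_{j+1}\hat G_j(z_j)+\sum_{j<n}\Lambda_{n,j+1}(I-Q_{j+1})\hat G_j(z_j). \tag{2.5}$$

Fix $\mu>1$ with $\mu^{r+1}\kappa<1$. The linear summation operator in (2.5) is bounded in each of the norms

$$\sup_{n\le0}\mu^{in}\|z_n\|_{\mathbb R^d\times X},\qquad 1\le i\le r+1 .$$

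For small $\varepsilon$, the right side of (2.5) therefore preserves the strips and contracts each of these norms by a factor $1/2$. By the chain rule and induction on $i$, the $i$th $\xi$-derivatives of the Picard iterates starting from $0$ stay bounded in the $i$th norm. Each component of the iterates thus converges locally uniformly in $\xi$ and is locally bounded in $C^{r+1}$. By interpolation it converges in $C^r$.

Hence $\psi(\xi)=(I-Q_0)z_0(\xi)$ is $C^r$, and (2.5) gives $D\psi=O(\varepsilon)$. Every backward orbit that stays sufficiently small solves (2.5), so its endpoint lies on the graph of $\psi$. By uniform continuity of $c$, this applies to all points of $\mathcal K$ near $p$ once $\delta$ is small. The graph is the required carrier.

A vertical tangent vector has the form $v=v_0+v_1$, with $v_0\in E^0(p^c)$, $v_1\perp E^0(p^c)$ and $\|v_1\|\le C\varepsilon\|v_0\|$. For small $\varepsilon$ we get $\|L_n(p^c)v\|\ge\|v_0\|\ge\frac34\|v\|$. Lemma 2.3 gives (2.4). □

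### 2.2 Properties of carriers of least dimension

The study of a closed set through the smallest manifolds containing it goes back to Glaeser [16]. Here it allows us to differentiate identities that are known only on $\mathcal K$.

**Lemma 2.5** *There are integers $s\ge3$ and $1\le\nu\le m$, and a nonempty relatively open invariant set $\mathcal U\subset\mathcal K$, such that each $p\in\mathcal U$ has a carrier parametrized by a $C^{s+\ell}$ embedding*

$$(\theta,y)\mapsto(\theta,w(\theta,y)),\qquad y\in\mathbb R^\nu,$$

*defined on an open set. We call $w$ a chart at $p$. Charts have the following properties.*

(i) *Let $0\le j\le\ell$. If a Banach space valued $C^{s+j}$ function of $(\theta,y)$ vanishes at the points of $\mathcal U$ near $p$, then so do its derivatives of order at most $j+1$.*

(ii) *After a change of the variable $y$, any two charts at $p$ have the same derivatives at $p$ up to order $\ell$. The map $\tilde w(\theta,y)=T_\theta w(\theta,y)$, with $\theta$ shifted by $\alpha$, is a chart at $\Phi p$.*

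(iii) *The range $V(p)$ of $\partial_yw$ at $p$ satisfies $P_\theta\subset V(p)\subset E^0(p)$.*

*Proof* For $1\le j\le r$, let $d_j(p)\le d+m$ be the least dimension of a $C^j$ carrier at $p$. It is upper semicontinuous in $p$ and nondecreasing in $j$.

Let $W$ be a $C^j$ carrier of dimension $d_j(p)$. A $C^j$ function on $W$ that vanishes on $\mathcal K$ near $p$ has zero differential at $p$. Otherwise the zero set of a scalar component would be a smaller carrier.

Apply this to the defining equation of the graph in Lemma 2.4. It shows that the tangent space of $W$ at $p$ lies in that of the graph. Thus (2.4) holds for $W$, and $D\Phi(p)$ is injective on its tangent space. A small piece of $W$ is therefore mapped onto a carrier at $\Phi p$, and $d_j(\Phi p)\le d_j(p)$. The backward orbit of $p$ accumulates at $\Phi p$, so for a suitable $n$,

$$d_j(p)\le d_j(\Phi^{-n}p)\le d_j(\Phi p).$$

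Hence $d_j$ is invariant.

Among the numbers $\min_{\mathcal K}d_j$ for $j=3,3+\ell,\dots,r$, two consecutive ones coincide, say for $j=s$ and $j=s+\ell$. Let $\mathcal U$ be the set where $d_{s+\ell}$ is minimal. It is open and invariant, and $d_s=d_{s+\ell}$ on it. From now on we use $C^{s+\ell}$ carriers of this dimension.

The projection $\mathcal K\to\Omega$ is open, and $s+\ell>m$. By Sard's theorem, the projection from a carrier to $\Omega$ is a submersion at some point of $\mathcal U$. Such points form an open invariant set, which we take as the new $\mathcal U$. This gives the charts.

Each chart parametrizes a $C^s$ carrier of least dimension at every nearby point of $\mathcal U$. So (i) follows by induction from the observation above. For (ii), choose a bounded linear map $X\to\mathbb R^\nu$ that is injective on the common vertical tangent space, and use it as the coordinate $y$ on both carriers. The two charts then agree on $\mathcal U$, and (i) applies. The assertion on $\tilde w$ has already been shown.

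A carrier contains a neighbourhood of $p$ in $\{\theta\}\times(c(\theta)+P_\theta)$, so $P_\theta\subset V(p)$. Finally, let $v\in V(p)$. By (ii) and (2.4), we have $v=L_n(\Phi^{-n}p)v_n$ with $\|v_n\|\le2\|v\|$. Lemma 2.2, applied to the orbit closure of $p$, gives $\operatorname{dist}(v,E^0(p))\le2C\kappa^n\|v\|\to0$. □

Part (iii) says that $T_\theta$ preserves the length of vertical tangent vectors. Recurrence improves this to a statement about chords.

**Lemma 2.6** *Let $p=(\theta,w(\theta,0))\in\mathcal U$. Then*

$$D_\theta\big(w(\theta,y),w(\theta,y')\big)=O\big((|y|+|y'|)^{\ell+1}\big). \tag{2.6}$$

*Proof* Give the manifold $w(\theta,\cdot)$ the Riemannian metric induced by $H$. Its exponential map $\exp_p$, defined near $0\in V(p)$ with values in $X$, is $C^{\ell+1}$ because $s\ge3$. Let $\gamma_p$ be its Taylor polynomial of degree $\ell$. This polynomial is determined by the derivatives of $w$ at $p$ up to order $\ell$. So it is independent of the chart and continuous in $p$.

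By Lemma 2.5(iii), the functions $\langle\partial_{y_i}w,\partial_{y_j}w\rangle$ and $\langle\partial_{y_i}\tilde w,\partial_{y_j}\tilde w\rangle$ agree on $\mathcal U$. By Lemma 2.5(i), their derivatives at $p$ agree up to order $\ell$. Therefore

$$T_\theta\exp_pv=\gamma_{\Phi p}(L(p)v)+O(|v|^{\ell+1}).$$

Define continuous functions $g_j$ on $\mathcal U$ by

$$\iint\|\gamma_p(tv)-\gamma_p(tv')\|^2\,dv\,dv'=\sum_jg_j(p)t^j,$$

where $v,v'$ range over the unit ball of $V(p)$. Since $L(p)$ maps $V(p)$ isometrically onto $V(\Phi p)$,

$$\sum_{j\le\ell}\big(g_j(p)-g_j(\Phi p)\big)t^j=\iint D_\theta(\exp_ptv,\exp_ptv')\,dv\,dv'+O(t^{\ell+1}). \tag{2.7}$$

Let $j\le\ell$, and suppose that $g_i\circ\Phi=g_i$ for all $i<j$. The integrand in (2.7) is nonnegative, so $g_j\circ\Phi\le g_j$. A continuous function that is nonincreasing along a recurrent orbit is constant along it. Thus $g_j\circ\Phi=g_j$.

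By induction, the integral in (2.7) is $O(t^{\ell+1})$. If $D_\theta(\exp_pv,\exp_pv')$ had a nonzero Taylor polynomial of degree $\ell$, its lowest homogeneous part would be nonnegative and would have a positive integral. This is impossible, and (2.6) follows. □

The next lemma is the only place where (2.1) is used with $\theta\ne\theta'$. We write $\partial_\sigma$ for the partial derivative in $\theta$ in the direction $\sigma\in\mathbb R^d$.

**Lemma 2.7** *After $\mathcal U$ is replaced by a nonempty open invariant subset, there are subspaces $E(p)$, $p\in\mathcal U$, with*

$$P_\theta\subset E(p)\subset E^0(p),\qquad L(p)E(p)=E(\Phi p),$$

*and with the following property. Let $\Pi(p)$ be the orthogonal projection onto $E(p)$, and let $R(p)=L(p)\Pi(p)$. Locally in every chart, $\Pi$ and $R$ extend to $C^{m+1}$ functions of $(\theta,y)$ that satisfy, on $\mathcal U$,*

$$\partial_y^\beta\Pi=\partial_y^\beta R=0\qquad(1\le|\beta|\le m), \tag{2.8}$$

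$$R^*(\partial_\sigma R)\Pi=0. \tag{2.9}$$

*Proof* Let $p=(\theta,x)\in\mathcal U$ with $x=w(\theta,0)$. Put $L=L(p)$, $v=w(\theta,y)-x$ and $\tilde v=\tilde w(\theta,y)-T_\theta x$. By (2.2) and (2.6), for $0<t\le1$,

$$\|T_\theta(x+tv)-T_\theta x-t\tilde v\|^2\le Ct|y|^{\ell}.$$

Also $T_\theta(x+tv)-T_\theta x=tLv+O(t^2)$. Taking $t=|y|^{\ell/3}$ gives $\|Lv-\tilde v\|=O(|y|^{2m+4})$. With (2.6), this yields

$$\|(I-L^*L)^{1/2}v\|=O(|y|^{m+2}).$$

Comparing Taylor coefficients, we obtain at every point of $\mathcal U$

$$\partial_y^\beta\tilde w=L\,\partial_y^\beta w,\qquad L^*L\,\partial_y^\beta w=\partial_y^\beta w\qquad(1\le|\beta|\le m+1). \tag{2.10}$$

For $1\le j\le m+1$, let $O_j(p)$ be the span of the vectors $\partial_y^\beta w$ at $p$ with $1\le|\beta|\le j$. These osculating spaces do not depend on the chart. By (2.10), $L(p)$ maps $O_j(p)$ isometrically onto $O_j(\Phi p)$. Hence $O_j(p)\subset E^0(p)$. By Lemma 2.3 and (2.3), $O_j(p)$ meets $E^0(p^c)^\perp$ only in $0$. So $\dim O_j(p)\le m$.

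Each $\dim O_j$ is invariant and lower semicontinuous. By passing successively to the sets where they are maximal, we may assume that they are all constant on $\mathcal U$. Then $O_j=O_{j+1}$ for some $j\le m$. We set $E=O_j$.

Near $p$, choose derivatives $e_i=\partial_y^{\beta_i}w$, $1\le|\beta_i|\le j$, that form a basis of $E$ at the points of $\mathcal U$. Put $\tilde e_i=\partial_y^{\beta_i}\tilde w$. Extend $\Pi$ as the orthogonal projection onto the span of the $e_i$, and extend $R$ as $L\Pi$. These extensions are $C^{s+\ell-m}$.

On $\mathcal U$ we have $\partial_ye_i\in O_{j+1}=E$, and hence $\partial_y\Pi=0$. By Lemma 2.5(i), the identity $Re_i=\tilde e_i$ may be differentiated on $\mathcal U$. Together with (2.10), this gives $(\partial_yR)e_i=0$. Since $R=R\Pi$, it follows that $\partial_yR=0$ on $\mathcal U$. Another application of Lemma 2.5(i) proves (2.8).

For (2.9), let $\Delta(\tau,y,y')$ be the right side of (2.1) minus its left side, evaluated at

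$$(\theta,w(\theta,y))\quad\text{and}\quad(\theta+\tau\sigma,w(\theta+\tau\sigma,y')).$$

This function is nonnegative and $C^2$ near the origin. Hence $|\partial_\tau\Delta|\le C\sqrt\Delta$ on a smaller neighbourhood. By (2.6),

$$\partial_\tau\Delta(0,y,y')=O\big((|y|+|y'|)^{\ell/2}\big).$$

Up to a function of $y$ alone and a function of $y'$ alone, the left side equals $2S(y,y')$, where

$$S(y,y')=\langle\tilde w(\theta,y),\partial_\sigma\tilde w(\theta,y')\rangle-\langle w(\theta,y),\partial_\sigma w(\theta,y')\rangle .$$

Consequently

$$S(y,y')-S(y,0)-S(0,y')+S(0,0)=O\big((|y|+|y'|)^{\ell/2}\big).$$

As $2m<\ell/2$, the derivative $\partial_y^{\beta_i}\partial_{y'}^{\beta_l}S$ vanishes at the origin. That is,

$$\langle\tilde e_i,\partial_\sigma\tilde e_l\rangle=\langle e_i,\partial_\sigma e_l\rangle\quad\text{at }p .$$

At $p$ we also have $\tilde e_i=Re_i$, $\partial_\sigma\tilde e_l=(\partial_\sigma R)e_l+R\,\partial_\sigma e_l$ and $R^*R=\Pi$. Substitution gives $\langle Re_i,(\partial_\sigma R)e_l\rangle=0$, which is (2.9). □

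We shall integrate these identities along paths in $\mathcal U$ that are merely continuous. This is justified by a variant of Morse's argument on critical sets [17].

**Lemma 2.8** *Let $y:[0,1]\to\mathbb R^\nu$ be continuous, $\nu\ge1$. Let $\psi(t,y)$ be a Banach space valued $C^{\nu+1}$ function near its graph. Suppose that $\partial_y^\beta\psi(t,y(t))=0$ for all $t$ and all $1\le|\beta|\le\nu$. Then $t\mapsto\psi(t,y(t))$ is $C^1$, with derivative $(\partial_t\psi)(t,y(t))$.*

*Proof* Take a short interval $[t,t']$, and cover its image under $y$ by $O(\varepsilon^{-\nu})$ closed cubes of side $\varepsilon$. Put $t_0=t$. If $t_i<t'$, some cube contains $y(\tau)$ for times $\tau>t_i$ arbitrarily close to $t_i$, and hence contains $y(t_i)$. Let $t_{i+1}$ be the last time in $[t,t']$ at which $y$ lies in that cube.

No cube is used twice, so $t'$ is reached in $O(\varepsilon^{-\nu})$ steps. At each step, Taylor's formula gives $\psi(t_i,y(t_{i+1}))-\psi(t_i,y(t_i))=O(\varepsilon^{\nu+1})$. Adding the increments in the first variable, we get

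$$\psi(t',y(t'))-\psi(t,y(t))=\sum_i(t_{i+1}-t_i)(\partial_t\psi)(t_{i+1},y(t_{i+1}))+O\big((t'-t)^2+\varepsilon\big).$$

Take $\varepsilon=(t'-t)^2$ and use the continuity of $\partial_t\psi$ along the graph. □

### 2.3 Convergence of the iteration and of the flow

Write $U^n_\theta=U_{\theta+(n-1)\alpha}\cdots U_\theta$. The point of the following estimate is that it is uniform in $n$.

**Lemma 2.9** *There are $C,\varepsilon_0>0$ such that, for all $\theta\in\Omega$, $|\sigma|\le\varepsilon_0$, $v\in P_\theta$ and $v'\in P_{\theta+\sigma}$,*

$$\|U^n_\theta v-U^n_{\theta+\sigma}v'\|\le\|v-v'\|+C|\sigma|\,\|v\|,\qquad n\ge0. \tag{2.11}$$

*Proof* Since $\mathcal U$ is open and invariant, it contains every minimal subset of $\mathcal K$ that it meets. Fix such a set $M'$. For small $\varepsilon>0$, the set

$$\mathcal C=\{(\theta,x):x\in c(\theta)+P_\theta,\ \operatorname{dist}(x,M'_\theta)\le\varepsilon\}$$

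is a compact invariant subset of $\mathcal U$. By Lemma 2.1(iii), applied to $M'$, it is a neighbourhood of $M'$ in $\mathcal K$.

Choose $x\in M'_\theta$, and let $x(t)$ be the orthogonal projection of $x$ onto $c(\theta+t\sigma)+P_{\theta+t\sigma}$. By uniform continuity there is $\varepsilon_0$, independent of $\theta$, such that the path

$$p(t)=(\theta+t\sigma,x(t)),\qquad 0\le t\le1,$$

lies in $\mathcal C$ whenever $|\sigma|\le\varepsilon_0$. All the paths $\Phi^np(t)$ then lie in $\mathcal C$.

Put $\Pi_n(t)=\Pi(\Phi^np(t))$ and $R_n(t)=R(\Phi^np(t))$. By (2.8) and Lemma 2.8, applied in charts, these functions are $C^1$, with derivatives $\partial_\sigma\Pi$ and $\partial_\sigma R$. Finitely many charts cover $\mathcal C$. Using also (2.9), we obtain

$$\|\dot\Pi_n\|\le C_1|\sigma|,\qquad R_n^*\dot R_n\Pi_n=0, \tag{2.12}$$

with $C_1$ independent of $n$ and $\theta$.

Call a $C^1$ function $\zeta(t)$ *parallel for* $\Pi_n$ if $\Pi_n\zeta=\zeta$ and $\Pi_n\dot\zeta=0$. Such a function has constant norm and satisfies $\dot\zeta=\dot\Pi_n\zeta$. Conversely, a solution of this equation starting in the range of $\Pi_n(0)$ is parallel, because $(I-\Pi_n)\zeta$ solves a homogeneous linear equation. This is Kato's parallel transport [18].

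Let $\zeta_0$ be parallel for $\Pi_0$ with $\zeta_0(0)=v$, and put $\zeta_{n+1}=R_n\zeta_n$. If $\zeta_n$ is parallel for $\Pi_n$, then (2.12) gives

$$R_n^*\dot\zeta_{n+1}=R_n^*\dot R_n\zeta_n+\Pi_n\dot\zeta_n=0 .$$

Since $R_nR_n^*=\Pi_{n+1}$, the function $\zeta_{n+1}$ is parallel for $\Pi_{n+1}$. By induction,

$$\|\zeta_n(1)-\zeta_n(0)\|\le C_1|\sigma|\,\|v\|\qquad\text{for every }n .$$

Now $\zeta_n(0)=U^n_\theta v$, while

$$\|\zeta_n(1)-U^n_{\theta+\sigma}v'\|=\|L_n(p(1))(\zeta_0(1)-v')\|\le\|v-v'\|+C_1|\sigma|\,\|v\|.$$

This proves (2.11) with $C=2C_1$. □

We can now describe all relatively compact solutions of (1.5). The complexification of $X$ is denoted by $X_{\mathbb C}$.

**Theorem 2.10** *Assume* (C1)–(C3), *and suppose that* (1.5) *has a solution that is relatively compact in $X$. Then there are an integer $0\le k\le\dim H$, real numbers $\lambda_1,\dots,\lambda_k$, and continuous maps $c:\Omega\to X$ and $q_j:\Omega\to X_{\mathbb C}$ with the following property. For every relatively compact solution $\{x_n\}$ there are $z_1,\dots,z_k\in\mathbb C$ such that*

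$$\bar x_n=c(n\alpha)+\sum_{j=1}^kz_je^{in\lambda_j}q_j(n\alpha) \tag{2.13}$$

*is a real solution of* (1.5) *and $\|x_n-\bar x_n\|_X\to0$.*

*Proof* The limit set of $(n\alpha,x_n)$ is nonempty, compact and invariant. Fix one such set $M_*$ and a point $p\in M_*$. For any compact invariant $M$, Lemma 2.1 applied to $M\cup M_*$ gives $k\le\dim\ker(I-L(p)^*L(p))$. So we can choose $M$ with $k$ maximal. Let $c$, $P_\theta$ and $U_\theta$ be the associated objects.

Suppose that $k\ge1$, and let $\Psi(\theta,v)=(\theta+\alpha,U_\theta v)$. By Lemma 2.9, the powers of $\Psi$ are equicontinuous on the compact unit ball bundle of $P$. Their uniform closure $G$ is a compact commutative semigroup. Each element covers a translation of $\Omega$ and is a linear isometry between fibres, so it is bijective. Thus $G$ is cancellative, and hence is a compact abelian group.

The group $G$ acts strongly continuously on the continuous sections of the complexified bundle $P_{\mathbb C}$. For such an action of a compact abelian group, the joint eigenvectors span a dense subspace. We can therefore choose eigensections $q_1,\dots,q_k$ whose values at $\theta=0$ form a basis of the fibre. They satisfy

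$$U_\theta q_j(\theta)=e^{i\lambda_j}q_j(\theta+\alpha). \tag{2.14}$$

If $k=0$, there is nothing to choose.

Let $\{x_n\}$ be any relatively compact solution, with limit set $M'$. By Lemma 2.1(iii), $\operatorname{dist}(x_n,M'_{n\alpha})\to0$. Choose $\xi_n\in M'_0$ with $\|x_n-T_0^n\xi_n\|\to0$, and let $\xi$ be a cluster point of $\{\xi_n\}$. For $l\ge n$,

$$\|x_l-T^l_0\xi\|\le\|x_n-T^n_0\xi_n\|+\|\xi_n-\xi\|.$$

So $\bar x_n=T_0^n\xi$ satisfies $x_n-\bar x_n\to0$ in $H$, and by compactness also in $X$.

By the maximality of $k$, the fibres of $M\cup M'$ have the same affine hulls as those of $M$. Lemma 2.1 then gives $\bar x_n-c(n\alpha)=U_0^n(\xi-c(0))$. Expanding $\xi-c(0)$ in the basis $q_j(0)$ and using (2.14) yields (2.13). □

The continuous-time version is as follows.

**Theorem 2.11** *Let $\Omega$ be a torus in which $\mathbb R\omega$ is dense. Let $\Phi_t(\theta,x)=(\theta+t\omega,T^t_\theta x)$ be a continuous semiflow on $\Omega\times X$ such that $\{T^\tau_\theta\}$ satisfies* (C1)–(C3) *for every $\tau>0$. Then every trajectory $u(t)=T^t_0x$ that is relatively compact in $X$ is asymptotic in $X$ to a trajectory*

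$$\bar u(t)=c(\omega t)+\sum_{j=1}^kz_je^{i\lambda_jt}q_j(\omega t). \tag{2.15}$$

*The integer $k\le\dim H$, the real numbers $\lambda_j$ and the continuous functions $c,q_j$ on $\Omega$ do not depend on $u$.*

*Proof* Choose $\tau>0$ so that $\alpha=\tau\omega$ has dense multiples; only countably many $\tau$ are excluded. We repeat the preceding proof with compact sets invariant under every $\Phi_t$.

In the fibres of such a set, distances are nonincreasing in $t$. By Lemma 2.1 they are constant at the multiples of $\tau$, and so they are constant. By (2.2), $T_\theta^t$ is an affine isometry of $K_\theta$ onto $K_{\theta+t\omega}$, and hence preserves centroids. The linear parts form a continuous semiflow $\Psi_t$ on $P$.

Since $\Psi_{n\tau+t}=\Psi_t\Psi_\tau^n$ for $0\le t\le\tau$, Lemma 2.9 shows that $\{\Psi_t:t\ge0\}$ is equicontinuous on the unit ball bundle. Its closure is again a compact abelian group. Each character of this group takes the value $e^{i\lambda t}$ at $\Psi_t$, for some real $\lambda$. The remaining steps are unchanged. □

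**Remark 2.12** Condition (C3) cannot be replaced by nonexpansiveness. Let $J$ be the rotation of $\mathbb R^2$ by $\pi/2$. For a Liouville vector $\omega$, there is $b\in C^\infty(\mathbb T^2)$ with mean zero such that $\int_0^tb(\omega\tau)\,d\tau$ is unbounded for $t\ge0$. As in Haraux's example [5], no nonzero solution of $v'+b(\omega t)Jv=0$ is then asymptotically almost periodic.

This equation even occurs in linearizations of (1.1). Take the monotone operator $A(x,z)=(zJx+|x|^2x,\,z)$ on $\mathbb R^2\times\mathbb R$, with the forcing for which $(0,b(\omega t))$ is a solution. So the analogue of (2.11) can fail on $E^0$, which is why the smaller bundle $E$ is needed.

## 3 Applications

### 3.1 Quasi-periodic solutions of a nonlinear evolution equation

Consider Browder's equation with additive forcing,

$$u'+Bu+Au=F(\omega t),\qquad t\ge0, \tag{3.1}$$

in a real Hilbert space $H$.

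**Theorem 3.1** *Suppose that*

(i) *$-B$ generates a $C_0$-semigroup of linear contractions, and $e^{-tB}$ is compact for $t>0$;*

(ii) *$A:H\to H$ is monotone, $C^\infty$, and bounded on bounded sets;*

(iii) *$F\in C^\infty(\mathbb T^d,H)$ and $\omega\in\mathbb R^d$.*

*If one mild solution of* (3.1) *is bounded, then every mild solution is asymptotic in norm to a quasi-periodic solution of the form* (2.15).

*Proof* Let $X=H$, and let $\Omega$ be the closure of $\mathbb R\omega$ in $\mathbb T^d$. Mild solutions of $v'+Bv=g$ satisfy

$$\|v(t)\|^2\le\|v(0)\|^2+2\int_0^t\langle g,v\rangle\,d\tau . \tag{3.2}$$

With monotonicity, this bounds solutions of (3.1) on finite intervals. By (ii) they exist globally. Let $T^t_\theta x$ be the solution with initial value $x$ and forcing $F(\theta+\omega t)$.

Apply the implicit function theorem to the variation of constants formula in $C([0,\tau],H)$. It shows that the solution is a $C^\infty$ function of $(\theta,x)$, which gives (C1). The derivative in $x$ is the solution operator $Y(t)$ of $v'+Bv+DA(u(t))v=0$. Since $Y(\tau)=e^{-\varepsilon B}Y(\tau-\varepsilon)+O(\varepsilon)$ in norm, it is compact. Thus (C2) holds. Applying (3.2) to the difference of two solutions gives (C3), with

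$$a(\theta,\theta',x)=2\int_0^\tau\big\langle F(\theta+\omega t)-F(\theta'+\omega t),\,T_\theta^tx\big\rangle\,dt .$$

By nonexpansiveness, all solutions of (3.1) are bounded. Each has relatively compact range, because $u(t)=e^{-\varepsilon B}u(t-\varepsilon)+O(\varepsilon)$ uniformly for $t\ge\varepsilon$. Theorem 2.11 applies. □

A bounded solution exists, for example, under Browder's condition [2] that $\langle F(\theta)-Ax,x\rangle<0$ for all $\theta$ and all $x$ on some sphere about the origin.

Taking $H=\mathbb R^N$ and $B=0$ gives the answer to Haraux's question announced in Section 1.

**Corollary 3.2** *Let $A:\mathbb R^N\to\mathbb R^N$ be monotone and $C^\infty$, let $F\in C^\infty(\mathbb T^d,\mathbb R^N)$, and let $\omega\in\mathbb R^d$. Every solution of $u'+Au=F(\omega t)$ that is bounded on $[0,\infty)$ satisfies* (1.4). *In particular, it is asymptotically almost periodic.*

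### 3.2 The implicit midpoint rule

**Theorem 3.3** *Let $A$, $F$ and $\omega$ be as in Corollary* 3.2, *let $f(t)=F(\omega t)$, and let $h>0$. Every bounded sequence generated by IMR* (1.2) *is asymptotic to a quasi-periodic solution of* (1.2) *of the form* (2.13), *with $\alpha=h\omega$ and $k\le N$.*

*Proof* Let $\Omega$ be the closure of $\mathbb Z\alpha$ in $\mathbb T^d$, and put $g(\theta)=F(\theta+h\omega/2)$. By monotonicity, $I+\frac h2A$ is a $C^\infty$ diffeomorphism of $\mathbb R^N$. Define

$$y(\theta,x)=\big(I+\tfrac h2A\big)^{-1}\big(x+\tfrac h2g(\theta)\big),\qquad T_\theta x=2y(\theta,x)-x .$$

Then (1.2) is (1.5), and (C1) and (C2) hold. With $y=y(\theta,x)$ and $y'=y(\theta',x')$,

$$\begin{aligned}\|T_\theta x-T_{\theta'}x'\|^2-\|x-x'\|^2&=2h\langle g(\theta)-g(\theta')-Ay+Ay',\,y-y'\rangle\\&\le2h\langle g(\theta)-g(\theta'),\,y-y'\rangle .\end{aligned}$$

This is (C3) with $a(\theta,\theta',x)=2h\langle g(\theta)-g(\theta'),y(\theta,x)\rangle$. Theorem 2.10 completes the proof. □

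### 3.3 Reaction-diffusion systems

Substitution operators are usually not smooth on $L^2$, and this is the reason for allowing $X\ne H$. On a bounded smooth domain $\mathcal O$, consider

$$\partial_tu-\Delta u+A(u)=F(\omega t) \tag{3.3}$$

with homogeneous Neumann boundary conditions. Put $X=C(\overline{\mathcal O},\mathbb R^N)$ and $H=L^2(\mathcal O,\mathbb R^N)$.

**Theorem 3.4** *Let $A:\mathbb R^N\to\mathbb R^N$ be monotone and $C^\infty$, and let $F\in C^\infty(\mathbb T^d,X)$. Every solution of* (3.3) *that starts in $X$ and is bounded in $H$ is asymptotic, uniformly on $\overline{\mathcal O}$, to a quasi-periodic solution of the form* (2.15).

*Proof* For $t>0$, the heat operator $e^{t\Delta}$ is compact on $X$ and on $H$, and is bounded from $H$ to $X$. Monotonicity and the maximum principle give the pointwise bound

$$|u(t_0+t)|\le e^{t\Delta}|u(t_0)|+Ct .$$

Thus solutions are global, and boundedness in $H$ implies boundedness in $X$. The substitution operator is $C^\infty$ on $X$. So (C1), (C3) and relative compactness in $X$ follow as in Theorem 3.1.

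Let $v$ and $\hat v$ solve the equations linearized along $u$ and $\hat u$, with the same initial value $v_0$. The maximum principle gives

$$|v(\tau)|\le e^{\tau\Delta}|v_0|,\qquad |v(\tau)-\hat v(\tau)|\le\tau\sup_{[0,\tau]\times\overline{\mathcal O}}|DA(u)-DA(\hat u)|\;e^{\tau\Delta}|v_0| .$$

Hence the derivative extends to a bounded operator from $H$ to $X$ that is norm continuous in $(\theta,x)$. It is compact on $H$ as before. So (C2) holds, and Theorem 2.11 applies. □

## References

1. Alghamdi, MA, Alghamdi, MA, Shahzad, N, Xu, HK: The implicit midpoint rule for nonexpansive mappings. Fixed Point Theory Appl. **2014**, 96 (2014)
2. Browder, FE: Existence of periodic solutions for nonlinear equations of evolution. Proc. Natl. Acad. Sci. USA **53**, 1100-1103 (1965)
3. Haraux, A: Some simple problems for the next generations. arXiv:1512.06540 (2015)
4. Dafermos, CM, Slemrod, M: Asymptotic behavior of nonlinear contraction semigroups. J. Funct. Anal. **13**, 97-106 (1973)
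5. Haraux, A: Asymptotic behavior of trajectories for some nonautonomous, almost periodic processes. J. Differ. Equ. **49**, 473-483 (1983)
6. Haraux, A: Asymptotic behavior for two-dimensional, quasi-autonomous, almost periodic evolution equations. J. Differ. Equ. **66**, 62-70 (1987)
7. Hu, Z, Mingarelli, AB: Almost periodicity of solutions for almost periodic evolution equations. Differ. Integral Equ. **18**, 469-480 (2005)
8. Zhikov, VV: Monotonicity in the theory of almost periodic solutions of nonlinear operator equations. Math. USSR Sb. **19**, 209-223 (1973)
9. Ishii, H: On the existence of almost periodic complete trajectories for contractive almost periodic processes. J. Differ. Equ. **43**, 66-72 (1982)
10. Freudenthal, H, Hurewicz, W: Dehnungen, Verkürzungen, Isometrien. Fundam. Math. **26**, 120-122 (1936)
11. Cieutat, P, Haraux, A: Exponential decay and existence of almost periodic solutions for some linear forced differential equations. Port. Math. **59**(2) (2002)
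12. Ellis, R: Distal transformation groups. Pac. J. Math. **8**, 401-405 (1958)
13. Caffarelli, LA, Feldman, M, McCann, RJ: Constructing optimal maps for Monge's transport problem as a limit of strictly convex costs. J. Am. Math. Soc. **15**, 1-26 (2002)
14. Vanderbauwhede, A, Iooss, G: Center manifold theory in infinite dimensions. In: Dynamics Reported (New Series), vol. 1, pp. 125-163. Springer, Berlin (1992)
15. Bonatti, C, Crovisier, S: Center manifolds for partially hyperbolic sets without strong unstable connections. J. Inst. Math. Jussieu **15**, 785-828 (2016)
16. Glaeser, G: Étude de quelques algèbres tayloriennes. J. Anal. Math. **6**, 1-124 (1958)
17. Morse, AP: The behavior of a function on its critical set. Ann. Math. **40**, 62-70 (1939)
18. Kato, T: On the adiabatic theorem of quantum mechanics. J. Phys. Soc. Jpn. **5**, 435-439 (1950)
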